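# Flutter preempts the divergence of the response in a Wishart–Ginibre model with many states of self-stress

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a single realization of the Wishart–Ginibre model of an active contact network loses stability when its non-reciprocal coupling is raised from zero. The limiting spectrum suggests a static instability, at which the mean-square response $J$ diverges. We prove that, for aspect ratio $q$ bounded away from zero, the first instability is instead oscillatory with probability tending to one if and only if the number $\nu$ of states of self-stress tends to infinity, however slowly. In that case the bulk formula for $J$ holds uniformly up to the onset. The largest amplification reached is asymptotic to $(2n/\log n)^{1/2}$, where $n=q\nu/(1+3q+q^2)$. The rescaled onset coupling and frequency have independent Gumbel and half-normal limits. These asymptotics extend to passive matrices that have many soft modes and satisfy one trace inequality, with no bound on the condition number. We also prove an exact identity, valid at every size, between the parity of the number of unstable modes and the passive response to one random force.

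## I. Introduction

An elastic structure with non-conservative forces can fail in two ways. In *divergence*, an eigenvalue passes through zero and the static response becomes infinite. In *flutter*, a conjugate pair crosses the imaginary axis while the static response stays finite [1]. The distinction decides whether a static measurement can locate the loss of stability.

Hayakawa [2] modeled an active network near jamming by $\mathcal M=-\mathcal H_0+\alpha\mathcal A$, with a Wishart matrix $\mathcal H_0$ and a real Ginibre matrix $\mathcal A$. In the large-matrix limit the spectrum first touches the imaginary axis at the origin, and

$$
J=\frac{(1-q)^{-3}}{1-(\alpha/\alpha_c)^2},\qquad \alpha_c=(1-q)^{3/2}. \tag{1}
$$

His simulations vary $\alpha$ within each draw and find stable and unstable samples near $\alpha_c$. This suggests a question about individual networks: does the response of a given sample actually diverge when that sample becomes unstable? If it does not, how large does it get?

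Existing results do not settle this. The bulk response and the spectral boundary are known [3,4]. For bounded deformations at one fixed coupling, there are theorems on outliers and on local edge statistics [5,6]. The closest results concern the undeformed real Ginibre matrix, whose extreme eigenvalues are non-real and have Gumbel fluctuations [7–9]. These determine the onset when $\mathcal H_0$ is a multiple of the identity, because the eigenvalues then move linearly with $\alpha$. For a Wishart matrix the eigenvectors also change with $\alpha$, and an unstable mode can restabilize. The passive gap closes at jamming, and the response must be evaluated at a coupling that depends on the sample.

We treat these effects and find that the answer is controlled by the number $\nu$ of states of self-stress. If $\nu\to\infty$, with $q$ bounded away from zero, flutter occurs first, at a coupling $\alpha_*$. When also $q\to1$,

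$$
\max_{\alpha\le\alpha_*}\frac{J(\alpha)}{J(0)}\sim\left(\frac{2\nu}{5\log\nu}\right)^{1/2} \tag{2}
$$

in probability. If $\nu$ stays bounded, divergence occurs first with probability bounded away from zero.

Section II defines the thresholds. Section III states the results for a general passive matrix, and Sec. IV applies them near jamming. The appendices contain the proofs. They use Edelman's partial Schur decomposition [10], which has been applied to deformed ensembles in Ref. [11]; Ref. [12] gives a related Kac–Rice approach. We also borrow the signed counting of invariant subspaces from Refs. [13,14], and a duality for characteristic polynomials of the kind developed in Ref. [15].

## II. Model and sample thresholds

### A. Effective operator

Let $\mathcal H_0$ be a positive definite $N\times N$ matrix. Let $\mathcal A$ have independent centered real Gaussian entries of variance $1/N$. Both are held fixed as $\alpha$ increases in

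$$
\mathcal M(\alpha)=-\mathcal H_0+\alpha\mathcal A .
$$

The response and the share of the smallest singular value are [2]

$$
J(\alpha)=\frac{\|\mathcal M^{-1}\|_{\rm F}^2}{N},\qquad
R_{\min}(\alpha)=\frac{\|\mathcal M^{-1}\|^2}{\|\mathcal M^{-1}\|_{\rm F}^2},\qquad J_0=J(0).
$$

Write $N_+(\alpha)$ for the number of eigenvalues with positive real part, and define

$$
\alpha_*=\inf\{\alpha>0:N_+(\alpha)>0\},\qquad
\alpha_{\rm div}=\inf\{\alpha>0:\det\mathcal M(\alpha)=0\}.
$$

The zeros of the determinant are almost surely simple, so $\alpha_*\le\alpha_{\rm div}$. The onset is *flutter* if $\alpha_*<\alpha_{\rm div}$, and *divergence* if $\alpha_*=\alpha_{\rm div}<\infty$. We denote by $\pm i\omega_*$, with $\omega_*\ge0$, the points at which eigenvalues first enter the right half-plane. In case of a tie we take the largest frequency.

### B. Effective number of soft modes

With $T_k=\operatorname{Tr}\mathcal H_0^{-k}$, set

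$$
n=\frac{T_2^2}{T_4},\qquad \beta=\frac{T_3}{\sqrt{T_2T_4}} .
$$

Thus $n$ is the participation number of the modes in $J_0$. For the asymptotic results we assume

$$
n\to\infty,\qquad T_1\|\mathcal H_0^{-1}\|\le C_0T_2, \tag{3}
$$

with $C_0$ fixed. Both $N/n$ and the condition number may be arbitrarily large.

## III. Static response and onset of instability

### A. An exact finite-size identity

Let $g$ have the law of one column of $\mathcal A$.

**Theorem 1.** *For every positive definite $\mathcal H_0$, every $\alpha>0$, every force $f\ne0$ and every bounded measurable $\phi$,*

$$
\mathbb E\big[(-1)^{N_+}\phi(-\mathcal M^{-1}f)\big]
=\mathbb E\sum_{v:\ \mathcal H_0v=f+\alpha|v|g}\operatorname{sgn}(v\cdot\mathcal H_0^{-1}f)\,\phi(v). \tag{4}
$$

*If $\alpha|\mathcal H_0^{-1}g|<1$, the sum has one term, with positive sign. Otherwise it almost surely has no terms or two of opposite signs. In particular,*

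$$
\mathbb P(N_+\text{ is odd})=\tfrac12\,\mathbb P\big(\alpha|\mathcal H_0^{-1}g|>1\big). \tag{5}
$$

The proof is in Appendix A. In this signed average, the feedback acts exactly as one extra random force proportional to the displacement amplitude. Since $\mathbb E|\mathcal H_0^{-1}g|^2=J_0$, Eq. (5) is a finite-size form of the bulk criterion $\alpha^2J_0=1$. For the undeformed ensemble, $(-1)^{N_+}$ is the spin variable studied in Ref. [16].

### B. Flutter and the largest attainable response

Define $t_n>0$ by

$$
2^{5/2}\pi\,t_n^{5/2}e^{t_n^2/2}=\beta n^{1/4}. \tag{6}
$$

Under Eq. (3), $\beta$ is bounded above and below, and $t_n^2\sim\frac12\log n$.

**Theorem 2.** *Let $\mathcal H_0$ be a sequence of deterministic matrices satisfying Eq. (3).*

*(i) There are $C,c>0$, depending only on $C_0$, such that for large $n$ and all $t\ge1$,*

$$
\mathbb P\big(\alpha_{\rm div}^2J_0<1-t/\sqrt n\big)\le Ce^{-ct^2}.
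$$

*(ii) Fix $b>0$. In probability, uniformly over $0\le\alpha^2J_0\le1-b\sqrt{\log n/n}$,*

$$
(1-\alpha^2J_0)\frac{J(\alpha)}{J_0}\to1,\qquad R_{\min}(\alpha)\to0 .
$$

*(iii) In distribution,*

$$
\Big(t_n\big[\sqrt n(1-\alpha_*^2J_0)-t_n\big],\ \ n^{-1/4}\sqrt{2t_nNJ_0}\;\omega_*\Big)\to(\mathcal G,|\mathcal N|),
$$

*where $\mathbb P(\mathcal G\le u)=\exp(-e^{-u})$ and $\mathcal N$ is an independent standard normal variable.*

*Consequently, the onset is flutter with probability tending to one, and in probability*

$$
J(\alpha_*)\sim\max_{\alpha\le\alpha_*}J(\alpha)\sim J_0\sqrt{\frac{2n}{\log n}} . \tag{7}
$$

Parts (i) and (ii) are proved in Appendix C, and part (iii) in Appendices D and E. The last assertions follow because (iii) gives $1-\alpha_*^2J_0\sim t_n/\sqrt n$. For $\mathcal H_0=I$, part (iii) reproduces the law of Refs. [8,9], including its constants.

## IV. Wishart networks near jamming

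### A. Dependence on the number of states of self-stress

Now take $\mathcal H_0=\mathcal R\mathcal R^T$, independent of $\mathcal A$. Here $\mathcal R$ is $N\times(N+\nu)$, with independent centered Gaussian entries of variance $1/(N+\nu)$, and $N\ge2$, $\nu\ge0$. Then $q=N/(N+\nu)$, and $\nu=\dim\ker\mathcal R$ counts the states of self-stress.

**Theorem 3.** *Along any sequence with $q$ bounded away from zero, the probability of flutter tends to one if and only if $\nu\to\infty$. In that case Theorem 2(ii), Theorem 2(iii) and Eq. (7) hold with the deterministic values*

$$
J_0=(1-q)^{-3},\qquad n=\frac{q\nu}{1+3q+q^2},\qquad \beta=\frac{1+q}{\sqrt{1+3q+q^2}} . \tag{8}
$$

*For each fixed $\nu$, the probability of divergence is at least some $c_\nu>0$, for all $N$.*

The proof is in Appendix F. Taking $q\to1$ gives Eq. (2).

### B. Finite-size parity law

Let $X_1,\dots,X_4$ be independent chi-square variables with $N$, $N-1$, $\nu+1$ and $\nu+2$ degrees of freedom. Appendix F also shows that Eq. (5) becomes

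$$
\mathbb P(N_+\text{ is odd})=\frac12\,\mathbb P\left[\frac{\alpha^2(N+\nu)^2}{N}\,\frac{X_1}{X_3^2}\Big(1+\frac{X_2}{X_4}\Big)>1\right]. \tag{9}
$$

At fixed $\nu\ge1$ and $\alpha=a\alpha_c$, this tends to $\frac12\mathbb P(X_3^2X_4<a^2\nu^3)$ as $N\to\infty$. A positive fraction of samples is therefore unstable at every $a>0$. At fixed $\nu$, increasing $N$ does not make the threshold sharp.

## V. Discussion

### A. Bulk amplification and sample stability

Under Eq. (3), the bulk formula describes the whole response curve of a typical sample up to its onset. By Theorem 2(ii) it remains accurate somewhat beyond the onset, where $J$ is only a formal inverse trace. To leading order, that trace shows no feature at $\alpha_*$. Nor does one singular value dominate there, in contrast to the samples with $\nu=1,2$ in Ref. [2].

The mechanism is a competition between one static channel and many oscillatory ones. The spectral boundary runs close to the imaginary axis over about $n^{1/4}$ eigenvalue spacings. Divergence requires a fluctuation at the origin, whereas flutter can start anywhere in this range.

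### B. Scope and possible tests

The two thresholds separate only logarithmically. For $N=512$ and $q=0.5$, Eqs. (6) and (8) give $t_n\approx0.5$, so such sizes are far from the asymptotic regime. Equation (9) has no such limitation and can be tested directly.

We have not computed the probability of flutter at fixed $\nu$, or its rate of convergence as $\nu\to\infty$. All results concern linear dynamics with an independent dense Gaussian coupling. They do not cover contact rearrangements or the motion after the instability.

## VI. Conclusion

A Wishart–Ginibre network with many states of self-stress, and with $q$ bounded away from zero, typically becomes unstable before its static response diverges. The instability is oscillatory and limits the amplification to $(2n/\log n)^{1/2}$. Divergence keeps a nonvanishing probability when the number of states of self-stress stays bounded.

## Appendix A: The signed identity

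On $\mathbb R^N\setminus\{0\}$ consider the smooth Gaussian fields

$$
\Phi_1(v)=\mathcal H_0v-\alpha\mathcal Av,\qquad \Phi_2(v)=\mathcal H_0v-\alpha|v|g .
$$

At each $v$ they have the same nondegenerate density $\pi_v$. The weighted Kac–Rice formula [17] gives

$$
\mathbb E\sum_{\Phi_i(v)=f}\operatorname{sgn}\det\Phi_i'(v)\,\phi(v)
=\int\phi(v)\,\pi_v(f)\,\mathbb E[\det\Phi_i'(v)\mid\Phi_i(v)=f]\,dv .
$$

For $i=2$ the conditioning fixes $g$, and

$$
\Phi_2'(v)=\mathcal H_0-(\mathcal H_0v-f)v^T/|v|^2 .
$$

For $i=1$ this same matrix is the conditional mean of $\Phi_1'$. In an orthonormal basis containing $v/|v|$, the columns of $\Phi_1'$ remain independent after conditioning. By multilinearity, both conditional expectations therefore equal $\det\mathcal H_0\,(v\cdot\mathcal H_0^{-1}f)/|v|^2$. Since $\operatorname{sgn}\det(-\mathcal M)=(-1)^{N_+}$, Eq. (4) follows.

Solutions of $\Phi_2(v)=f$ correspond to positive zeros $r=|v|$ of the concave function

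$$
r-|\mathcal H_0^{-1}(f+\alpha rg)| .
$$

This function is negative at $r=0$ and has asymptotic slope $1-\alpha|\mathcal H_0^{-1}g|$. Its derivative at a zero is $v\cdot\mathcal H_0^{-1}f/|v|^2$. This gives the stated numbers and signs of solutions. Taking $\phi=1$ gives Eq. (5).

## Appendix B: Scaling and preliminary estimates

### 1. Scaled variables

In Appendices B–E we assume Eq. (3) and put $\ell=\log n$. Constants may depend on $C_0$ and on fixed parameters, but not on $N$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. From now on $g$ denotes a vector or matrix of standard Gaussians. We repeatedly use Bernstein's inequality for real weights,

$$
\mathbb P\Big(\Big|\sum_jw_j(g_j^2-1)\Big|>r\Big)\le2\exp\Big[-c\min\Big(\frac{r^2}{\sum w_j^2},\frac r{\max|w_j|}\Big)\Big].
$$

Set

$$
H=\sqrt{T_2}\,\mathcal H_0,\quad G=\sqrt N\mathcal A,\quad \sigma=\alpha\sqrt{J_0},\quad t=\sqrt n(1-\sigma^2),\quad A=H/\sigma,\quad L=G-A .
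$$

Then $L=\sqrt N\mathcal M/\alpha$, and $t$ decreases as $\alpha$ increases. We may take $H$ diagonal, with entries $\lambda_1\le\lambda_2\le\cdots$. They satisfy

$$
\sum\lambda_j^{-2}=1,\qquad \sum\lambda_j^{-3}=\frac\beta{\sqrt n},\qquad \sum\lambda_j^{-4}=\frac1n,\qquad \sum\lambda_j^{-1}\le C_0\lambda_1 . \tag{B1}
$$

The first and third relations give $\lambda_1\le\sqrt n$. Hölder's inequality $1\le(\sum\lambda_j^{-1})^2\sum\lambda_j^{-4}$ gives $\lambda_1\ge\sqrt n/C_0$. Modes above $2C_0\sqrt n$ contribute at most $1/2$ to the first sum. Hence at least $cn$ modes have size of order $\sqrt n$, and $c\le\beta\le1$.

### 2. Unstable modes are soft

Let $\Lambda\ge0$ be the least number for which

$$
\|(H+\Lambda)^{-1/2}G(H+\Lambda)^{-1/2}\|\le\tfrac14 .
$$

Chevet's bound $\mathbb E\|SGS\|\le2\|S\|\|S\|_{\rm F}$ and Gaussian concentration [18] give

$$
\mathbb P(\Lambda>r)\le e^{-cr^2}\qquad\text{for } r\ge\Lambda_0:=256C_0\sqrt n .
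$$

Let $\mathcal E$ be the event $\Lambda\le\Lambda_0$.

Suppose $\sigma\le1$. Let $W$ be an orthonormal frame, possibly complex, of a $k$-dimensional invariant subspace of $L$ with spectrum in $\operatorname{Re}z\ge0$. Then

$$
\operatorname{Tr}W^\dagger AW\le\operatorname{Re}\operatorname{Tr}W^\dagger GW\le\tfrac14(\operatorname{Tr}W^\dagger AW+k\Lambda),
$$

and therefore

$$
\|W^\dagger AW\|\le k\Lambda,\qquad \|W^\dagger LW\|\le k\Lambda . \tag{B2}
$$

In particular, unstable eigenvalues satisfy $|z|\le\Lambda$. On $\mathcal E$ there are none for $\sigma<\sigma_{\min}:=(256C_0^2)^{-1}$.

A Neumann series bounds the trace norm of $(\Lambda-L)^{-1}$ by $\frac43\operatorname{Tr}H^{-1}$. Each unstable eigenvalue gives that inverse an eigenvalue of modulus at least $1/(2\Lambda)$. Weyl's inequality then yields $N_+\le3C_0\sqrt n\,\Lambda$, so for every fixed $m$,

$$
\mathbb E[N_+^m;\mathcal E^c]\to0 . \tag{B3}
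$$

### 3. Determinants and invariant planes

Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. For a deterministic complex $X$ with $\|X\|_{\rm F}<1$, the Cauchy–Binet formula thus gives

$$
\mathbb E|\det(I-XG)|^2=\sum_kk!\,e_k(XX^\dagger)\le\frac1{1-\|X\|_{\rm F}^2}. \tag{B4}
$$

Here $e_k$ is the elementary symmetric polynomial of the eigenvalues.

A real matrix $X$ with an invariant plane has the form $\begin{pmatrix}B&X_{12}\\0&X_{22}\end{pmatrix}$ in an orthonormal basis $(V,V_\perp)$. If $z_1,z_2$ are the eigenvalues of $B$, the change of variables is [10]

$$
dX=|\det(z_1-X_{22})\det(z_2-X_{22})|\,dV\,dB\,dX_{12}\,dX_{22}. \tag{B5}
$$

Here $dV$ is volume on the Grassmannian, and $X$ is counted once for each invariant plane. The frame $V$ of each plane is arbitrary, and we average over it.

For an $N\times2$ matrix $U=VT$ with Gram matrix $\Gamma=U^TU$, polar coordinates give

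$$
dU=|\det T|^{N-2}dT\,dV,\qquad dT=\pi(\det\Gamma)^{-1/2}d\Gamma\,dO . \tag{B6}
$$

Here $T=O\Gamma^{1/2}$, the measure $dO$ is Haar probability on $O(2)$, and $d\Gamma=d\Gamma_{11}d\Gamma_{12}d\Gamma_{22}$.

## Appendix C: The static response

Put $F(\sigma)=(H-\sigma G)^{-1}$, so that $J/J_0=\|F\|_{\rm F}^2$ for real $\sigma$.

### 1. A region without poles

We claim that for $1\le t<\sqrt n$ and $w\ge0$,

$$
\mathbb P\Big(F\text{ has a pole with }|\sigma|^2<1-\tfrac t{\sqrt n},\ |\arg\sigma|\le\tfrac w{\sqrt n}\Big)\le C(1+w)e^{-ct^2}. \tag{C1}
$$

The case $w=0$ is Theorem 2(i). By the symmetry $G\to-G$ we may assume $w/\sqrt n\le\pi/2$.

The poles are reciprocals of eigenvalues of $X=H^{-1}G$. Let $r$ count the eigenvalues in the corresponding sector $\Omega$. By Eq. (5) and Bernstein's inequality, $r$ is odd with probability at most $e^{-ct^2}$.

Next, count the real invariant planes of $X$ with both eigenvalues in $\Omega$. Give each plane the sign of the product of determinants in Eq. (B5). A conjugate pair contributes $+1$. The $i$th and $j$th largest real eigenvalues contribute $(-1)^{i+j-1}$. The total is $\lfloor r/2\rfloor$.

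These signs remove the absolute value in Eq. (B5), leaving

$$
(\det B)^{N-2}\det(I-X_{22}/z_1)\det(I-X_{22}/z_2).
$$

The block $X_{22}$ is independent of $XV$. By Eq. (B4) and the Cauchy–Schwarz inequality, the product of the last two determinants has expectation at most $\sqrt n/t$. The first factor is the Jacobian in Eq. (B6), with $T=B$. Hence

$$
\mathbb E\lfloor r/2\rfloor\le\frac{\sqrt n}t\,\mathbb P\big(\operatorname{spec}O\Gamma^{1/2}\subset\Omega\big),
$$

where $\Gamma=g^TH^{-2}g$, the matrix $g$ is $N\times2$, and $O$ is independent and Haar distributed.

On this event, $\frac12\operatorname{Tr}\Gamma\ge\sqrt{\det\Gamma}>1+t/\sqrt n$, and $O$ is a rotation. Each eigenvalue of $O\Gamma^{1/2}$ lies within $\|\Gamma-I\|$ of one of $O$. The rotation angle is thus at most $w/\sqrt n+\pi\|\Gamma-I\|$ in modulus. Integrate over the angle, then apply Cauchy–Schwarz with $\mathbb E\|\Gamma-I\|^2\le C/n$ and Bernstein's inequality. The probability is at most $C(1+w)n^{-1/2}e^{-ct^2}$, which proves Eq. (C1).

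### 2. Fixed coupling

Fix $b,\epsilon>0$ and a real $\sigma$ with $1-\sigma^2\ge b\sqrt{\ell/n}$. We show that, with probability at least $1-n^{-c}$,

$$
\big|(1-\sigma^2)\|F\|_{\rm F}^2-1\big|+(1-\sigma^2)\|F\|^2\le\epsilon . \tag{C2}
$$

The case $\sigma=0$ follows from Eq. (B1), and by symmetry we may take $\sigma>0$. Let $f$ be an independent standard Gaussian vector. In Eq. (4), $r=|v|$ solves

$$
(1-\sigma^2|H^{-1}g|^2)\,r^2-2\sigma(f\cdot H^{-2}g)\,r-|H^{-1}f|^2=0 .
$$

Fix a small $\delta>0$. Outside an event of probability $n^{-c}$, Bernstein's inequality shows that:

- the leading coefficient is $1-\sigma^2$, up to relative error $\delta$;
- both $f\cdot H^{-2}g$ and $|H^{-1}f|^2-1$ are $O(n^{-1/3})$.

There is then one solution, and $|(1-\sigma^2)r^2-1|\le2\delta$.

Apply Eq. (4), conditionally on $f$, to the indicator of this last condition. A probability is at least its signed version. Therefore $P=(1-\sigma^2)|Ff|^2-1$ satisfies $\mathbb P(|P|>2\delta)\le2n^{-c}$.

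Given $G$, the variable $P$ is a Gaussian polynomial of degree two, so $\|P\|_4\le3\|P\|_2$. By the Paley–Zygmund inequality, $|P|\ge\|P\|_2/2$ with conditional probability at least $1/144$. Hence $\|P\|_2\le4\delta$ outside a set of $G$ of probability $O(n^{-c})$. Finally,

$$
\|P\|_2^2=\big[(1-\sigma^2)\|F\|_{\rm F}^2-1\big]^2+2(1-\sigma^2)^2\operatorname{Tr}(F^TF)^2,
$$

which gives Eq. (C2).

### 3. Uniformity in the coupling

We first need a crude bound for complex $|\sigma|\le1$. Let $\Pi$ project onto the modes with $\lambda_j\le\Lambda_0$. Its rank is $O(n)$. Since $H+\Lambda_0\le2(H+\Lambda_0\Pi)$, a Neumann series shows that on $\mathcal E$ the matrix $\tilde F=(H+\Lambda_0\Pi-\sigma G)^{-1}$ has trace norm $O(\sqrt n)$. Moreover,

$$
F=\tilde F+\Lambda_0\tilde F\Pi\tilde F+\Lambda_0^2\,\tilde F\,\Pi F\Pi\,\tilde F .
$$

By Cramer's rule, $F_{ij}$ is either zero or $1/(\zeta-\sigma G_{ji})$, with $\zeta$ independent of $G_{ji}$. Thus $\mathbb E|F_{ij}|^{1/2}\le C|\sigma|^{-1/2}$, and

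$$
\mathbb E\big[\|F\|_{\rm F}^{1/2};\mathcal E\big]\le n^C|\sigma|^{-1/2}. \tag{C3}
$$

Fix $\sigma_0\ge0$ in the range of Theorem 2(ii), and put $d=1-\sigma_0$. The following three statements hold with probability at least $1-n^{-c}$.

1. $F$ is analytic on $|\sigma-\sigma_0|\le d/2$. This is Eq. (C1) with $t=d\sqrt n/2$ and $w=2\pi d\sqrt n$.
2. The subharmonic function $h=\log^+(d\|F\|_{\rm F}^2/3)$ is at most $C\ell$ on the disk $|\sigma-\sigma_0|\le d/4$. This follows from the area submean inequality for $\|F\|_{\rm F}^{1/2}$, Eq. (C3) and Markov's inequality.
3. On the real diameter of that disk, $h$ vanishes outside a set of length $n^{-c}d$. This follows from Eq. (C2), Fubini's theorem and Markov's inequality.

Now use harmonic measure in the upper and lower half-disks. For $|\sigma-\sigma_0|\le d/8$ it gives

$$
h(\sigma)\le C\ell\left[\frac{|\operatorname{Im}\sigma|}d+\min\Big(1,\frac{n^{-c}d}{|\operatorname{Im}\sigma|}\Big)\right].
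$$

The first term comes from the arc and the second from the exceptional set. Averaging over disks of radius $d/\ell$ shows that $h\le C$ on $|\sigma-\sigma_0|\le d/\ell$. For $\delta\le1/2$, Cauchy's estimate then yields

$$
\sqrt d\,\|F(\sigma)-F(\sigma_0)\|_{\rm F}\le C\delta\qquad\text{for }|\sigma-\sigma_0|\le\delta d/\ell .
$$

The range in Theorem 2(ii) is covered by $O(\ell^2/\delta)$ such intervals. Apply Eq. (C2) at their centers, take a union bound, and let $\epsilon,\delta\to0$. This proves Theorem 2(ii).

## Appendix D: Unstable pairs at fixed coupling

Here $t\ge\sqrt\ell/2$ and $\sigma\ge\sigma_{\min}$. Sums over $z=x+i\omega$ run over the eigenvalues of $L$ with $x>0$ and $\omega>0$. With $a_j$ the eigenvalues of $A$, put

$$
K(z,w)=\sum_j\frac1{(a_j+z)(a_j+w)},\qquad p(z)=\det\big(I-(z+A)^{-1}G\big).
$$

In the right half-plane, $|K|\le1-t/\sqrt n$.

Subsections 1–3 also apply, uniformly, to compressions of $A$ of bounded codimension. Indeed, interlacing preserves the lower bound on $a_1$ and the $cn$ modes of size $\sqrt n$. It lowers $\operatorname{Tr}A^{-k}$ by only $O(n^{-k/2})$.

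### 1. Counting formula

Parametrize the block on an invariant plane by

$$
B=xI+B_a+B_s,\qquad
B_a=\begin{pmatrix}0&y\\-y&0\end{pmatrix},\qquad
B_s=\begin{pmatrix}\tau_1&\tau_2\\\tau_2&-\tau_1\end{pmatrix}.
$$

With $\tau^2=\tau_1^2+\tau_2^2$ we have $\omega^2=y^2-\tau^2$. For each of the two signs of $y$,

$$
dB=4\frac\omega{|y|}\,dx\,d\omega\,d^2\tau . \tag{D1}
$$

Invariance of the plane means $GV=AV+VB$. Let $U$ be the $N\times2$ matrix with independent rows $g_j(a_j+B)^{-1}$. Its density is $|\det(z+A)|^2$ times the standard Gaussian density at $AU+UB$. Let $f_B$ be the density of $\Gamma=U^TU$ at $I$.

Write $Q(z)=V^T(z+A)^{-1}V$. Jacobi's identity reads $\det(z+A_{22})=\det(z+A)\det Q(z)$. Equations (B5) and (B6) therefore give, for any nonnegative weight $\Psi$,

$$
\mathbb E\sum_z\Psi=\frac1\pi\int dB\;f_B\;\mathbb E\big[\,|\det Q(z)|^2\,|p_1(z)|^2\,\Psi\ \big|\ \Gamma=I\,\big]. \tag{D2}
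$$

On the right, $V=U$, and $G_{12},G_{22}$ are fresh standard Gaussian blocks. The function $p_1$ is $p$ formed from $A_{22}$ and $G_{22}$.

### 2. Density of the Gram matrix

By Eq. (B2) we need only $\|B\|\le C\sqrt n$. Call the parameters *central* if $t$, $x$, $\tau$ and $\omega^2/\sqrt n$ are all at most $\ell^2$. Call $U$ *regular* if $\|U^TA^{-1}U-\beta n^{-1/2}I\|\le n^{-3/4}$. Set

$$
\theta=t+2\beta x+\omega^2/\sqrt n .
$$

**Lemma 1.** *Always $f_B\le Cn^3$. For noncentral parameters, $f_B$ is negligible. For central parameters, $f_B\,\mathbb P(U\text{ irregular}\mid\Gamma=I)$ is negligible, and uniformly*

$$
f_B=\frac{1+o(1)}2\Big(\frac n{2\pi}\Big)^{3/2}e^{-\theta^2/2-2\beta^2\tau^2}. \tag{D3}
$$

*Proof.* Row $j$ of $U$ has covariance

$$
C_j=\big[(a_j+B)(a_j+B)^T\big]^{-1}
=\frac I{|a_j+z|^2}+\frac{2[\tau^2I-(a_j+x)B_s-B_aB_s]}{|a_j+z|^4}. \tag{D4}
$$

Its eigenvalues are of order $a_j^{-2}$, because $\|a_j+B\|\le Ca_j$ and $\det(a_j+B)\ge a_j^2$. The matrices $I$, $B_s$ and $B_aB_s$ are mutually orthogonal.

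If $\tau>\ell^2$, the component of $\mathbb E\Gamma$ along $B_s$ has size at least $c\tau/\sqrt n$. If $\tau\le\ell^2$, the scalar part of $I-\mathbb E\Gamma$ is at least $c\theta/\sqrt n-O(\ell^4/n)$. Noncentral parameters thus have $\|I-\mathbb E\Gamma\|\ge c\ell^2/\sqrt n$. For central parameters,

$$
C_j=a_j^{-2}\big[I+O(\ell^2/\sqrt n)\big],\qquad \mathbb E\,U^TA^{-1}U=\beta n^{-1/2}I+O(\ell^2/n).
$$

To pass from probabilities to densities, separate the three softest rows. Lebesgue measure on $3\times2$ matrices induces a constant multiple of Lebesgue measure on their Gram matrices $\Gamma_3$. So $\Gamma_3$ has density at most $Cn^3e^{-cn\operatorname{Tr}\Gamma_3}$.

Conditioning on the other rows gives $f_B\le Cn^3$, and shows that the part with $\operatorname{Tr}\Gamma_3>n^{-1/2}$ is negligible. On the remaining part, the other rows must supply a large deviation. In the noncentral case this is $c\ell^2/\sqrt n$ in $\Gamma$. In the irregular case it is $cn^{-3/4}$ in $U^TA^{-1}U$. Both have negligible probability by Bernstein's inequality.

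For Eq. (D3), use the coordinates $\big(\frac12(\Gamma_{11}+\Gamma_{22}),\frac12(\Gamma_{11}-\Gamma_{22}),\Gamma_{12}\big)$. Their Jacobian accounts for the factor $1/2$. By Eqs. (B1) and (D4),

$$
\sqrt n\,[1-K(z,\bar z)]=\theta+O(\ell^4/\sqrt n), \tag{D5}
$$

and the coordinate vector $\zeta_0$ of $\sqrt n(I-\mathbb E\Gamma)$ satisfies $|\zeta_0|^2=\theta^2+4\beta^2\tau^2+o(1)$.

The cumulant generating function of $\sqrt n(\Gamma-\mathbb E\Gamma)$ is a sum of Gaussian log-determinants. For complex $|\zeta|\le c\sqrt n$, expanding them gives

$$
\psi(\zeta)=\tfrac12\zeta\cdot\zeta+O\big(n^{-1/2}(\ell^2|\zeta|^2+|\zeta|^3)\big).
$$

After exponential tilting by $\zeta_0$, the rows are still independent Gaussians with covariances of order $a_j^{-2}$. The $cn$ soft rows then give

$$
|e^{\psi(\zeta_0+ik)-\psi(\zeta_0)}|\le(1+c|k|^2/n)^{-cn},\qquad k\in\mathbb R^3 .
$$

Fourier inversion along $\zeta_0+ik$ and dominated convergence show that the density at $\zeta_0$ is $(1+o(1))(2\pi)^{-3/2}e^{-|\zeta_0|^2/2}$. ∎

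For a regular frame and any central point $z'$, the resolvent identity gives

$$
Q(z')=\beta n^{-1/2}\big[I+O(\ell n^{-1/4})\big]. \tag{D6}
$$

### 3. Characteristic polynomials

**Lemma 2.** *Fix $m$, and let $z_1,\dots,z_{2m}$ have nonnegative real parts. Then $|\mathbb E\prod_ap(z_a)|\le n^{m^2}$. If also $\max|z_a|=o(\sqrt n)$, then*

$$
\mathbb E\prod_ap(z_a)=(1+o(1))\prod_{a<b}\frac1{1-K(z_a,z_b)} . \tag{D7}
$$

*Proof.* Write each determinant as a Grassmann integral. Averaging over $G$ produces $\exp\sum_{a<b}(\bar\psi_a\cdot\bar\psi_b)(\psi_b\cdot\psi_a)$. Decouple each term with a standard complex Gaussian $Y_{ab}$, and extend $Y$ antisymmetrically. Integrating the Grassmann variables mode by mode gives the duality

$$
\mathbb E\prod_ap(z_a)=\mathbb E_Y\prod_j\ \sum_{S}\operatorname{Pf}Y_S\;\overline{\operatorname{Pf}Y_S}\prod_{a\in S}\frac1{a_j+z_a}, \tag{D8}
$$

where $S$ runs over the even subsets of $\{1,\dots,2m\}$.

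Put $|Y|^2=\sum_{a<b}|Y_{ab}|^2$ and $r_j=|Y|^2/a_j^2$. The sum $\sum_{|S|=2k}|\operatorname{Pf}Y_S|^2$ is unitarily invariant. It therefore equals $e_k$ of the squares of the $m$ paired singular values of $Y$. By Maclaurin's inequality it is at most $\binom mk(|Y|^2/m)^k$. The $j$th factor in Eq. (D8) is thus at most $e^{r_j}$ in modulus. This gives the bound $(\sqrt n/t)^{m(2m-1)}$ and the first claim.

For the second claim, put $\gamma_{ab}=1-K(z_a,z_b)$, whose real part is at least $t/\sqrt n$. Fix a small $\delta>0$. Choose $\varphi_{ab}=\pm\delta$ so that $\operatorname{Re}(e^{i\varphi_{ab}}\gamma_{ab})\ge|\gamma_{ab}|\sin\delta$. In each variable apply the identity

$$
\int P(Y,\bar Y)e^{-|Y|^2}d^2Y=e^{i\varphi}\int P(e^{i\varphi}Y,\bar Y)\,e^{-e^{i\varphi}|Y|^2}d^2Y,
$$

which is checked on monomials.

The $j$th factor becomes $1+w_j+w_j'$, where $w_j$ collects the terms with $|S|=2$. For large $n$ we have $|w_j-r_j|\le2\delta r_j$. By Cauchy–Schwarz, the Pfaffian bound still applies to $w_j'$. Hence

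$$
|1+w_j+w_j'|\le1+\operatorname{Re}w_j+2\delta^2r_j^2+\Big(1-\frac1m\Big)\sum_{k=2}^m\frac{r_j^k}{k!}\le e^{\operatorname{Re}w_j},
$$

provided $\delta$ is small in terms of $m$.

Apart from the constant phases, the integrand is therefore $\Xi\exp(-\sum e^{i\varphi_{ab}}\gamma_{ab}|Y_{ab}|^2)$, with $|\Xi|\le1$. Rescale $Y_{ab}$ by $|\gamma_{ab}|^{-1/2}$. For bounded rescaled variables, $\Xi-1=O(\sum r_j^2)=O(t^{-2})\to0$. Dominated convergence gives Eq. (D7). ∎

### 4. Poisson limit

Insert Eqs. (D1), (D3) and (D5)–(D7) into Eq. (D2). The central regular part has density

$$
(1+o(1))\,\rho_t(z)\;\frac\omega{|y|}\;\frac{2\beta^2}\pi e^{-2\beta^2\tau^2},\qquad
\rho_t(z)=\frac{2\beta^2}{(2\pi)^{3/2}}\frac{e^{-\theta^2/2}}\theta, \tag{D9}
$$

with respect to $dx\,d\omega\,d^2\tau$. The $\tau$ integral of the factors following $\rho_t$ is at most one, and it tends to one as $\omega\to\infty$.

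Take $t=t_n+u/t_n$ with $u$ fixed, and introduce

$$
v=t_n(t+2\beta x-t_n),\qquad \hat\omega=\sqrt{2t_n}\,n^{-1/4}\omega .
$$

Then $\theta=t_n+(v+\hat\omega^2/2)/t_n$. By Eq. (6), $\rho_t\,dx\,d\omega$ converges in total variation to

$$
e^{-v}dv\;\sqrt{2/\pi}\,e^{-\hat\omega^2/2}d\hat\omega,\qquad v>u,\quad\hat\omega>0 . \tag{D10}
$$

For the $m$th factorial moment, apply Eq. (D2) successively to $L$ and to its remaining diagonal blocks. By Eqs. (B2) and (B3), restricting every block to $\|B_i\|\le2m\Lambda_0$ changes the moment by $o(1)$. At step $i$, each earlier polynomial factors as

$$
|p_{i-1}(z_l)|^2=|z_l-z_i|^2\,|z_l-\bar z_i|^2\,|\det Q_i(z_l)|^2\,|p_i(z_l)|^2 .
$$

The final Gaussian average is $\mathbb E\prod_i|p_m(z_i)|^2$, to which Lemma 2 applies. All factors and integration volumes are polynomially bounded in $n$. Lemma 1 thus lets us discard noncentral parameters and irregular frames at every step.

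What remains is the product of $m$ densities (D9), multiplied for each $l<i$ by

$$
(1+o(1))\prod_{w\in\{z_i,\bar z_i\}}\frac{\beta^2|z_l-w|^2}{n\,|1-K(z_l,\bar w)|^2}. \tag{D11}
$$

Taylor expansion gives $\sqrt n\,|1-K(z_l,\bar w)|=\beta|z_l-w|+O(\ell^2)$, and the left side is at least $t$. So the factor (D11) is always $O(\ell^8)$. It is $1+o(1)$ when $|\omega_l-\omega_i|\ge n^{1/8}$. The complementary region has mass $O(\ell n^{-1/8})$ under the product density.

All factorial moment measures therefore converge to products of the measure (D10). Hence the points $(v,\hat\omega)$ converge to a Poisson process with that finite intensity.

## Appendix E: Motion of the eigenvalues

### 1. Velocity

Write $\dot z=dz/dt$. For $t$ as in Appendix D and any $\phi\ge0$, we claim

$$
\mathbb E\Big[\sum_z\phi(z)\big(1+n^{1/5}|1+2\beta\dot z|\big);\mathcal E\Big]\le\int\phi\,\big(3\rho_t+n^{-10}\mathbf 1_{|z|\le\Lambda_0}\big)\,dx\,d\omega . \tag{E1}
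$$

The term without $\dot z$ is controlled by Eq. (D9) and Lemma 1. It remains to estimate the velocity.

Let $\eta$ and $\xi$ be left and right eigenvectors of $B$ for $z$, with $\eta\xi=1$. The projector is $\xi\eta=(B-\bar z)/(2i\omega)$, so $|\eta||\xi|=|y|/\omega$. The corresponding eigenvectors of $L$ are $(\xi,0)$ and $(\eta,\eta L_{12}(z-L_{22})^{-1})$.

Put $D=(z+A_{22})^{-1}$, so that $Q^{-1}=z+A_{11}-A_{12}DA_{21}$. Since $dL/dt=-A/(2\sigma^2\sqrt n)$, first-order perturbation theory gives

$$
2\beta\dot z=-\frac\beta{\sigma^2\sqrt n}\big[\eta(Q^{-1}-z)\xi+\Delta\big],
$$

$$
\Delta=\eta\,(G_{12}-A_{12}DG_{22})(I-DG_{22})^{-1}DA_{21}\,\xi .
$$

By Eq. (B2) we may restrict to $\|B\|,\|A_{11}\|\le2\Lambda_0$ and then drop the event $\mathcal E$. Positivity of $A$ gives

$$
\|A_{12}DA_{21}\|\le\|A_{12}A_{22}^{-1}A_{21}\|\le\|A_{11}\|,
$$

so $\|Q^{-1}\|\le C\sqrt n$. The lower left block of $(z+A)^{-1}$ is $-DA_{21}Q$. It follows that $\|DA_{21}\|=\|A_{12}D\|\le C$.

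To bound $\Delta$, introduce the column $\mathbf b=(0,DA_{21}\xi)$ and the row $\mathbf c=(\eta,-\eta A_{12}D)$. For $X_\epsilon=(0\oplus D)+\epsilon\,\mathbf b\mathbf c$,

$$
\det(I-X_\epsilon G)=p_1(z)(1-\epsilon\Delta).
$$

This involves only the fresh blocks $G_{12}$ and $G_{22}$. Write $K=K(z,\bar z)$. Interlacing gives $\|D\|_{\rm F}^2\le K$, and also $\|D\|=o(\sqrt{1-K})$.

If $\mathbf b=0$, then $\Delta=0$. Otherwise choose $\epsilon|\mathbf b||\mathbf c|=\frac12\sqrt{1-K}$, which makes $\|X_\epsilon\|_{\rm F}^2\le(1+K)/2$. Equation (B4), applied to $X_0$ and $X_\epsilon$, gives

$$
\|p_1\Delta\|_{L^2}\le C\frac{|y|}\omega\frac1{1-K},\qquad
\mathbb E\big[|p_1|^2|\Delta|\big]\le C\frac{|y|}\omega\frac{n^{1/4}}{1-K}.
$$

For central parameters and regular frames, Eq. (D6) now implies

$$
\mathbb E\big[|p_1|^2\,|1+2\beta\dot z|\big]\le C\ell n^{-1/4}\,\frac{|y|}\omega\,\frac1{1-K}.
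$$

In all other cases the same expectation is at most $n^C|y|/\omega$. The factor $|y|/\omega$ cancels against Eq. (D1), so no singularity arises at the real axis. Equation (D2) and Lemma 1 give Eq. (E1).

### 2. The first crossing

Fix $u$ and put $t_0=t_n+u/t_n$. Label the eigenvalues continuously in $t$. Almost surely they are simple except at finitely many values of $t$. Being piecewise algebraic, the branches are locally absolutely continuous.

Since $\rho_t$ depends on $t$ and $x$ only through $t+2\beta x$, Eq. (D10) gives, uniformly in $x\ge0$,

$$
\int_{t_0}^\infty dt\int_0^\infty\rho_t\,d\omega=O(1),\qquad
\int_{t_0}^\infty dt\int_0^1\rho_t\,d\omega=o(1).
$$

The first expression is still $O(1)$ after integration over $x>0$.

By Eq. (C1), with probability tending to one no eigenvalue visits the origin for $t\ge t_0$. On $\mathcal E$, every unstable branch entered through the imaginary axis at some $\sigma\ge\sigma_{\min}$. By conjugation it suffices to follow those entering at $\omega>0$. Three further statements hold with probability tending to one.

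*No branch enters with $0<\omega<1$.* Such an entry would force

$$
\liminf_{\epsilon\downarrow0}\frac1\epsilon\int_{t\ge t_0}dt\sum_z|\dot z|\,\mathbf 1_{x<\epsilon,\ \omega<1}\ \ge1 .
$$

By Fatou's lemma and Eq. (E1), the left side has expectation $o(1)$ on $\mathcal E$.

*No unstable branch returns to the axis at $\omega>0$ as $t$ decreases to $t_0$.* We have $2\beta(\operatorname{Re}\dot z)_+\le|1+2\beta\dot z|$. A return would thus force

$$
\liminf_{\epsilon\downarrow0}\frac1\epsilon\int_{t\ge t_0}dt\sum_z|1+2\beta\dot z|\,\mathbf 1_{x<\epsilon}\ \ge2\beta .
$$

The left side has expectation $O(n^{-1/5})$ on $\mathcal E$.

*The total variation of $t+2\beta z$ along all branches in the open first quadrant is at most $n^{-1/10}$.* This follows from Eq. (E1) with $\phi=1$ and Markov's inequality. In particular, a branch entering at $\omega\ge1$ cannot reach the real axis.

The entries with $t>t_0$ therefore correspond one-to-one to the unstable pairs present at $t_0$. A pair located at $x+i\omega$ entered at $t=t_0+2\beta x+O(n^{-1/10})$, with frequency $\omega+O(n^{-1/10})$. These errors vanish in the variables $(v,\hat\omega)$. So the entries converge to the Poisson process (D10).

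The first entry is the point with the largest $v$. Letting $u\to-\infty$ shows that its coordinates have independent Gumbel and half-normal limits. Finally, $\omega_*=\omega\alpha_*/\sqrt N$ and $\alpha_*^2J_0\to1$. This proves Theorem 2(iii).

## Appendix F: The Wishart matrix

Put $M=N+\nu$ and $W=M\mathcal H_0$.

### 1. Many states of self-stress

Assume $\nu\to\infty$, with $q$ bounded below. Set $S_k=\operatorname{Tr}W^{-k}$ and $\mu=M/\nu^2$. For $\nu\ge4$ and $r\ge1$, Proposition 10.4 of Ref. [18] states

$$
\mathbb P\Big(\|W^{-1}\|^{1/2}\ge\frac{e\sqrt M}{\nu+1}\,r\Big)\le r^{-(\nu+1)} . \tag{F1}
$$

Each diagonal entry of $W^{-1}$ is an inverse chi-square variable with $\nu+1$ degrees of freedom. Hence, in every fixed $L^p$, we have $\|W^{-1}\|=O(\mu)$ and $S_1=O(\nu\mu)$. It follows that $\mathbb ES_k=O(\nu\mu^k)$.

The ordered eigenvalues $w_i$ have density proportional to

$$
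\prod_iw_i^{(\nu-1)/2}e^{-w_i/2}\prod_{i<j}(w_j-w_i).
$$

Its negative logarithm has Hessian at least $\operatorname{diag}[(\nu-1)/(2w_i^2)]$. The Brascamp–Lieb inequality [19] bounds the variance of a function $S$ by $\mathbb E[\nabla S\cdot\mathrm{Hess}^{-1}\nabla S]$. Thus

$$
\operatorname{Var}S_k\le\frac{2k^2}{\nu-1}\mathbb ES_{2k}=O(\mu^{2k}).
$$

Integration by parts with the vector field $(w_i^{1-k})_i$ gives

$$
(\nu-k)\,\mathbb ES_k=\mathbb ES_{k-1}+\sum_{a=1}^{k-1}\mathbb E[S_aS_{k-a}],\qquad S_0=N .
$$

Solving recursively, we find with relative error $O(1/\nu)$ in probability that

$$
\frac{(T_1,T_2,T_3,T_4)}N=\Big(\frac1{1-q},\ \frac1{(1-q)^3},\ \frac{1+q}{(1-q)^5},\ \frac{1+3q+q^2}{(1-q)^7}\Big).
$$

Together with Eq. (F1) at $r=2$, this verifies Eq. (3) with $C_0=5e^2$, with probability tending to one. Theorem 2 then applies conditionally on $\mathcal H_0$. The relative errors are $o(1/\sqrt{n\log n})$, so substituting Eq. (8) leaves the limits unchanged.

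### 2. Bounded number of states of self-stress

Separate the first coordinate. Block inversion gives

$$
W^{-1}=(0\oplus W_{22}^{-1})+\frac{\mathbf b\mathbf b^T}{X_3},\qquad \mathbf b=(1,-W_{22}^{-1}W_{21}). \tag{F2}
$$

Here $X_3$ is chi-square with $\nu+1$ degrees of freedom and is independent of $(\mathbf b,W_{22})$. Given $W_{22}$, the lower part of $\mathbf b$ is Gaussian with covariance $W_{22}^{-1}$. Hence $|\mathbf b|^2$ has the law of $1+X_2/X_4$. Rotational invariance and $W^{-1}e_1=\mathbf b/X_3$ turn Eq. (5) into Eq. (9).

By the Paley–Zygmund inequality, $|\mathbf b|^2\ge\frac12\operatorname{Tr}W_{22}^{-1}$ with probability at least $1/12$. Suppose also that $X_3\le1/200$, an independent event whose positive probability depends only on $\nu$. The top eigenvalue of $W^{-1}$ is at least $|\mathbf b|^2/X_3$, and the others sum to at most $\operatorname{Tr}W_{22}^{-1}$. So the eigenvalues $h_1\le h_2\le\cdots$ of $\mathcal H_0$ obey

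$$
h_1\sum_{j\ge2}h_j^{-1}\le\frac1{100}.
$$

In the eigenbasis of $\mathcal H_0$, write

$$
h_1\mathcal H_0^{-1/2}G\,\mathcal H_0^{-1/2}=G_{11}e_1e_1^T+E .
$$

The matrix $E$ is independent of $G_{11}$, and $\mathbb E\|E\|_{\rm F}^2\le0.0201$. With probability at least an absolute positive constant, therefore, $1\le G_{11}\le2$ and $\|E\|\le1/4$. Exactly one eigenvalue of the displayed matrix then lies within $1/4$ of $G_{11}$. It is real by conjugation, so $\alpha_{\rm div}/\sqrt N\le4h_1/3$.

Suppose a pair $\pm i\omega\ne0$ occurred at some $\alpha\le\alpha_{\rm div}$. Its invariant plane $V$ would have $\operatorname{Tr}V^T\mathcal MV=0$, and so

$$
\operatorname{Tr}V^T\mathcal H_0V=\frac\alpha{\sqrt N}\operatorname{Tr}V^TGV\le\frac43\Big(2h_1+\frac14\operatorname{Tr}V^T\mathcal H_0V\Big).
$$

This gives $h_1+h_2\le\operatorname{Tr}V^T\mathcal H_0V\le4h_1$, which contradicts $h_2\ge100h_1$. The onset is therefore divergence with probability at least $c_\nu>0$.

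If $\nu$ does not tend to infinity, it is constant along a subsequence. This completes the proof of Theorem 3.
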